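# Small Problems Certify Goal-Regression Programs in Domains Without Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised plans are learned from small problems and executed on large ones, usually with no proof that they keep working. We prove a cutoff theorem for the lifted macro rules produced by goal regression, executed so that every firing gains a goal atom and loses none. It applies to STRIPS domains whose legal states are closed under removing objects and have no dead ends for any conjunctive goal. Suppose that rules and action schemata have at most $w$ variables. If a program solves all solvable problems with at most $2w$ objects besides constants, over all conjunctive goals, then it solves all solvable problems of every size. The bound $2w$ is exact. For these domains, given a test for legality, we obtain a learner that generates its own training problems, halts if and only if a complete finite program exists, and then returns one with the fewest possible variables in its largest rule. The cutoff also gives a sufficient test for programs that use transitive closures with quantifier-free updates, as in path-finding and Blocksworld. When dead ends are allowed, completeness of a given program is undecidable.

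## 1 Introduction

A generalised planner turns a few problems from a domain into a program intended for all of them. Chen, Hofmann, Klassen and McIlraith (2025) showed how far goal regression can go in this task. Their planner Moose solves training problems one goal atom at a time, regresses the plans, and lifts the results into rules. In Gripper, rules learned from at most 5 balls solve problems with 48,500.

The accompanying theory assumes that, in every problem of the family, goal atoms can be achieved independently by plans of bounded length. It concludes that some finite training set yields a complete program. This leaves two questions open. How can one check an assumption about infinitely many problems? And how can a learner find the training problems it needs, and know when it has seen enough? Chen et al. propose the generation of training data as a next step, along with support for transitive closure.

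We answer both questions for domains without dead ends, where no action can make an achievable conjunctive goal unachievable. These include all reversible domains and all delete-free domains. We make one change to Moose execution: a rule may fire only if its actions gain a goal atom and restore every achieved goal atom that they disturb. We assume neither goal independence nor a bound on plan length, and static relations may be arbitrary.

The difficulty is that a large problem may have a plan which dismantles an unbounded number of achieved goals, gains one more, and rebuilds the rest. No small problem contains such a plan, so it is not clear why testing on small problems should detect that a rule is missing. We show that if the small problems pass the test, then every such plan can be replaced by one that touches only $w$ objects.

Our contributions are as follows. The first two are stated here for classes of states that have no dead ends and are closed under removing objects. Section 4 weakens the closure condition.

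- We prove that a program is complete if and only if it is complete on problems with at most $2w$ objects, where $w$ bounds the variables of rules and schemata, and goals range over all conjunctions of atoms (Theorem 6).
- For decidable classes, we give a learner that needs no training set and halts exactly when a complete program exists. Its output is complete and has minimum width (Theorem 8).
- We extend the sufficient direction of the test to derived predicates with quantifier-free updates. Given hand-written closure predicates and compound actions, this covers symmetric road maps and Blocksworld (Theorem 10).
- We show that $2w$ cannot be lowered, that termination of the learner is undecidable, and that no computable cutoff exists once dead ends are allowed (Propositions 11 and 12, Theorem 13).

## 2 Planning Background and Notation

**STRIPS Planning.** A domain $\mathcal D=\langle\mathcal P,\mathcal C,\mathcal A\rangle$ has finite sets of predicates, constants and action schemata. A schema $a$ has parameters $\mathit{var}(a)$ and sets $\mathit{pre}(a)$, $\mathit{add}(a)$, $\mathit{del}(a)$ of atoms over its parameters and the constants. Let $N\ge1$ bound the number of parameters of a schema.

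A *state* $s$ is a set of ground atoms together with a finite set of objects containing $\mathcal C$. Its *size* is its number of non-constant objects. A ground action $a$ is applicable if $\mathit{pre}(a)\subseteq s$, and then $\mathrm{succ}(s,a)=(s\setminus\mathit{del}(a))\cup\mathit{add}(a)$. We extend $\mathrm{succ}$ to action sequences.

A *problem* is a pair $(s,g)$, where the goal $g$ is any set of atoms over the objects of $s$. A *plan* is an applicable sequence $\sigma$ with $g\subseteq\mathrm{succ}(s,\sigma)$. A *unit problem* is one with $|g\setminus s|=1$. Its goal may contain any number of atoms that are already true, and a plan must end with all of them true.

**Locality.** Let $\mathrm{obj}(\sigma)$ be the set of non-constant arguments of the actions in $\sigma$. We say that $\sigma$ is *inside* $Y$ if $\mathrm{obj}(\sigma)\subseteq Y$, and *$w$-local* if $|\mathrm{obj}(\sigma)|\le w$. An atom is *over* $Y$ if its arguments lie in $Y\cup\mathcal C$. The *restriction* $s|_Y$ is the state with objects $Y\cup\mathcal C$ and the atoms of $s$ over $Y$. Goals are restricted in the same way. Two facts follow directly from the definition of $\mathrm{succ}$.

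- **(L)** A sequence $\sigma$ inside $Y$ is applicable in $s$ if and only if it is applicable in $s|_Y$. In that case $\mathrm{succ}(s,\sigma)|_Y=\mathrm{succ}(s|_Y,\sigma)$, and $\sigma$ changes only atoms over $Y$.
- **(M)** If $t\subseteq s$ have the same objects and $\sigma$ is applicable in $t$, then it is applicable in $s$, and $\mathrm{succ}(t,\sigma)\subseteq\mathrm{succ}(s,\sigma)$.

**Goal Regression.** We put $\mathrm{regr}(g,a)=(g\setminus\mathit{add}(a))\cup\mathit{pre}(a)$ and regress through a sequence from its last action to its first. We do not require $a$ to add an atom of $g$, since some actions only restore other goals. If $\sigma$ is a plan for $(s,g)$, then $\mathrm{regr}(g,\sigma)\subseteq s$ by induction on its length.

### Problem Statement: Complete Generalised Planning

The intended problems of a domain are usually delimited by constraints on states (Grundke, Röger and Helmert 2024). We need small sets of objects to lie within small states that satisfy the constraints.

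**Definition 1 (Legal States).** A *legal class* $\mathcal K$ is a class of states closed under successors and under bijective renaming of non-constant objects. A problem is legal if its state is.

A nondecreasing function $h$ is a *hull bound* for $\mathcal K$ if, for every $s\in\mathcal K$ and every set $X$ of its non-constant objects, there is $Y\supseteq X$ with $|Y|\le h(|X|)$ and $s|_Y\in\mathcal K$. We call $Y$ a *hull* of $X$ in $s$. The class is *hereditary* if $h(m)=m$ is a hull bound.

Legal classes defined by universal first-order constraints, such as typing and mutual exclusion, are hereditary.

**Definition 2 (Dead Ends).** A state $s$ is *safe* if, for every applicable action $a$ and every goal $g$, solvability of $(s,g)$ implies solvability of $(\mathrm{succ}(s,a),g)$. A legal class *has no dead ends* if all its states are safe.

**Example 1 (Transportation).** In the running example of Chen et al. (2025), a robot moves freely, picks up one item at a time, and puts it down. Call a state legal if it has

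- at most one $\mathit{atRobot}$ atom;
- at most one atom among $\mathit{handFree}$ and $\mathit{holding}(\cdot)$;
- for each $o$, at most one atom among $\mathit{holding}(o)$ and $\mathit{at}(o,\cdot)$.

This class is hereditary. It has no dead ends because every action can be undone. If we also require the robot to be somewhere, then $h(m)=m+1$ is a hull bound.

Given $\mathcal D$ and $\mathcal K$, we seek a program that solves every solvable legal problem. In Example 1, this includes goals that mention the robot as well as the items.

## 3 Generalised Planning Without a Training Set

### 3.1 Executing Programs

We use the rule syntax of Moose and add a progress check to its semantics.

**Definition 3 (Rule and Firing).** A *rule* is a tuple $\langle\mathit{var},\mathit{stateCond},\mathit{goalCond},\mathit{actions}\rangle$ of variables, two sets of atoms and an action sequence, all over these variables and the constants. A *grounding* assigns objects to the variables, not necessarily injectively. It *fires* in $(s,g)$ if, after substitution,

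1. $\mathit{stateCond}\subseteq s$ and $\mathit{goalCond}\subseteq g\setminus s$;
2. $\mathit{actions}$ is applicable in $s$, and $g\cap s\subsetneq g\cap\mathrm{succ}(s,\mathit{actions})$.

Condition 2 is our addition. By (L), it depends only on atoms over the objects of the grounding.

**Definition 4 (Program and Completeness).** A *program* is a finite set of rules with precedence values. Its *width* is the largest number of variables in a rule. A *run* repeatedly executes a firing grounding of lowest precedence value, with arbitrary tie-breaking, until none fires. A program is *complete on* a set of problems if every run on every solvable problem in the set ends in a goal state. It is *complete* if this holds on all legal problems.

A run on $(s,g)$ has at most $|g\setminus s|$ firings and executes only applicable actions. Soundness and termination are therefore automatic, and a fixed program runs in polynomial time. If a complete program stops short of the goal, the problem is unsolvable.

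### 3.2 Synthesising Programs

Algorithm 1 searches for a smallest unit problem that its rules miss, and learns a rule from it. As in Moose, $\mathrm{lift}$ replaces non-constant objects with distinct variables. We assume that $\mathcal K$ is decidable and has a computable hull bound $h$. Each line is then effective, since there are finitely many problems of each size up to renaming.

> **Algorithm 1: Synthesis with Self-Generated Training Problems**
>
> **Input:** domain $\mathcal D$, legal class $\mathcal K$, hull bound $h$.
>
> 1. If some legal state of size at most $h(N)$ is not safe, report dead ends and stop.
> 2. Set $\pi\leftarrow\emptyset$ and $w\leftarrow N$.
> 3. Consider the solvable legal unit problems of size at most $h(2w)$ in which no rule of $\pi$ fires. If there are none, **return** $\pi$.
> 4. Let $(s,g)$ be one of least size, let $g\setminus s=\{p\}$, and let $\sigma$ be an optimal plan for $(s,g)$.
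> 5. Add $\mathrm{lift}(\mathrm{regr}(\{p\},\sigma),\{p\},\sigma)$ to $\pi$ with precedence $|\sigma|$.
> 6. Set $w\leftarrow\max(w,|\mathrm{obj}(\sigma)|)$ and go to Line 3.

**Example 2 (Transportation Rules).** Suppose that $\mathit{at}(o,l)$ is missing, while the goal also requires the robot to be at its present location holding $o'$. The robot can put down $o'$, fetch $o$, deliver it, return, and pick up $o'$. This plan uses two items and at most three locations. Every other solvable unit problem is solved by some of these steps, so 5-local plans suffice. By Theorem 8 below, Algorithm 1 returns a complete program without inspecting any problem with more than 10 objects.

## 4 Completeness Conditions

This section states our results, which Table 1 summarises. All proofs are in Appendix A.

| Question | No dead ends | Dead ends allowed |
|---|---|---|
| Is a given program complete? | Decidable, with exact cutoff $2w$ (6, 11) | Undecidable (13) |
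| Does a complete program exist? | Semi-decidable, but undecidable (8, 12) | Undecidable (12) |

*Table 1: Results for legal classes given by universal first-order sentences. Statement numbers are in brackets.*

### The Cutoff

Our assumption about dead ends can itself be checked on small states.

**Proposition 5.** *A legal class with hull bound $h$ has no dead ends if and only if its states of size at most $h(N)$ are safe.*

**Theorem 6 (Cutoff).** *Let $\mathcal K$ be a legal class with hull bound $h$ and no dead ends. Let $\pi$ be a program of width at most $w$, where $w\ge N$. The following are equivalent.*

1. *$\pi$ is complete.*
2. *$\pi$ is complete on the legal problems of size at most $h(2w)$.*
3. *Some rule of $\pi$ fires in every solvable legal unit problem of size at most $h(2w)$.*

*For a hereditary class, the cutoff is therefore $2w$ objects.*

The theorem does not depend on how $\pi$ was obtained. In the hereditary case, its bound does not depend on the number of predicates, the number of rules or the lengths of their action sequences.

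The proof rewrites a plan so that it protects the achieved goal atoms one by one. Suppose that a plan consists of $w$-local steps, and that a set $P$ of atoms holds between steps. To protect one more atom $q$, we follow the plan while maintaining a $w$-local *repair* that would restore $q$. The current repair and the next step involve at most $2w$ objects together. The small problem on these objects supplies the next repair. It also supplies a route between the two repaired states, made of $w$-local steps that preserve $P\cup\{q\}$. The new steps are no wider than the old ones, so the construction can be repeated for any number of atoms.

One consequence is that bounded goal independence, in the form that protects achieved atoms and covers all goals, becomes a finite check.

**Corollary 7.** *Let $\mathcal K$ have hull bound $h$ and no dead ends, and let $C\ge1$. Every solvable legal unit problem has a plan of length at most $C$ if and only if this holds for those of size at most $h(2NC)$.*

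### Completeness of Synthesis

Line 3 of Algorithm 1 tests condition 3 of Theorem 6. It follows that the algorithm succeeds whenever success is possible in our rule language.

**Theorem 8 (Synthesis).** *Let $\mathcal K$ be a decidable legal class with computable hull bound $h$ and no dead ends. The following are equivalent.*

1. *A complete program exists.*
2. *For some $C$, every solvable legal problem $(s,g)$ has a plan of length at most $C\,|g\setminus s|$.*
3. *For some $w^*$, every solvable legal unit problem has a $w^*$-local plan.*
4. *Algorithm 1 halts.*

*When the algorithm halts, its output is complete. If $\mathcal K$ is hereditary, $h(m)=m$ and $w^*$ is least in condition 3, then the output has width $w^*$, which is the minimum over all complete programs. In that case no problem of size greater than $2\max(N,w^*)$ is inspected.*

The algorithm is given neither $C$ nor $w^*$.

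### Transitive Closure

Condition 2 of Theorem 8 fails when one goal atom can require travelling a long road or dismantling a tall tower. Such a task may still have a small net effect, and can then be treated as one action whose precondition uses a transitive closure. The cutoff survives even when the closure changes non-locally, provided that it has quantifier-free updates.

**Definition 9 (Annotated Domain).** An *annotated domain* divides its predicates into *basic* and *derived* ones. Each schema has

- a quantifier-free precondition over its parameters and the constants;
- add and delete lists of basic atoms;
- for each derived predicate $d$, a quantifier-free formula in $\vec x$, the parameters and the constants, which gives the new value of $d(\vec x)$ when evaluated in the old state.

Goals contain only basic atoms, and inclusion between states refers only to basic atoms. State conditions of rules may be any quantifier-free formulas.

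We fix a class of *genuine* states that is closed under successors and renaming and satisfies (M). A *window* is a restriction $s|_Y$ of a genuine state. It keeps the derived atoms over $Y$ as they are in $s$.

**Theorem 10 (Cutoff with Derived Predicates).** *In an annotated domain, let $\pi$ have width at most $w$, where $w\ge N$. Suppose that every window of size at most $2w$ is safe, and that some rule fires in every solvable unit problem on such a window. Then $\pi$ is complete on all problems with genuine states.*

*Suppose also, or instead, that the class of windows is decidable, that all windows are safe, and that their solvable unit problems have $w^*$-local plans. Then Algorithm 1, run on windows with $h(m)=m$, returns a program of width at most $w^*$ that is complete on all problems with genuine states.*

In this setting, regression is by substitution of the update formulas (Reiter 2001).

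**Example 3 (Roads).** Restrict the robot of Example 1 to a static symmetric road map. In genuine states, let the derived predicate $\mathit{reach}$ be the reflexive transitive closure of $\mathit{road}$. No action changes it. Let $\mathit{move}(x,y)$ require $\mathit{reach}(x,y)$, and execute this action by following a path. This does not affect solvability.

Property (M) holds because preconditions are positive and $\mathit{reach}$ grows with $\mathit{road}$. In every window, $\mathit{reach}$ is an equivalence relation. Hence actions can be undone, and the plans of Example 2 work within the robot's equivalence class. Windows with at most 10 objects thus yield and certify a program for all symmetric road maps.

**Example 4 (Blocksworld).** Take Blocksworld without an arm, with basic predicates $\mathit{on}$, $\mathit{onTable}$ and $\mathit{clear}$. Genuine states are arrangements into towers, where the derived atom $u\preceq v$ says that $v$ is $u$ or lies above $u$. Two actions move $x$ together with everything above it.

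- $\mathit{cut}(x,y)$ requires and deletes $\mathit{on}(x,y)$, and adds $\mathit{onTable}(x)$ and $\mathit{clear}(y)$. It updates $u\preceq v$ to $u\preceq v\wedge\neg(u\preceq y\wedge x\preceq v)$.
- $\mathit{link}(x,y)$ requires $\mathit{onTable}(x)$, $\mathit{clear}(y)$ and $x\not\preceq y$. It deletes the first two atoms and adds $\mathit{on}(x,y)$. It updates $u\preceq v$ to $u\preceq v\vee(u\preceq y\wedge x\preceq v)$.

To execute either action, put the blocks above $x$ on the table, move $x$, and restack them. Conversely, each ordinary move is a cut, a link, or one followed by the other, so solvability is unchanged. Appendix A.3 verifies the hypotheses of Theorem 10 with $w^*=6$. The learner therefore returns a program for all of Blocksworld, including the Sussman anomaly, after inspecting windows with at most 12 blocks.

In both examples, the derived predicates and the expansions of compound actions are supplied by hand. The rules and their certificate are computed.

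### Limits

**Proposition 11 (Tightness).** *For every $w\ge1$ there are a delete-free domain with $N=w$, a hereditary legal class, and a program of width $w$ that is complete on legal problems of size less than $2w$ but is not complete.*

**Proposition 12.** *It is undecidable whether a complete program exists, even for delete-free domains in which every state is legal.*

Thus no algorithm can improve on Algorithm 1 by also halting on all negative cases. Finally, the assumption about dead ends cannot be dropped in exchange for a larger cutoff.

**Theorem 13 (Dead Ends).** *Given a STRIPS domain, a universal first-order sentence defining a legal class, and a program of width 5, it is undecidable whether the program is complete. In particular, no cutoff is computable from these inputs.*

## 5 Related Work, Discussion and Conclusion

Chen et al. (2025) prove that a sufficient training set exists under bounded goal independence, and Chen et al. (2026) give a similar guarantee for bilevel policies. Neither result tests its assumption or recognises when training is complete. Their setting and ours are incomparable. They allow a restricted family of goals, and hence some irreversible actions. We allow goals that interfere with each other.

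The closest earlier cutoff for generalised plans is due to Hu and Levesque (2010), who show that finite testing suffices for one-dimensional problems; see also Hu and De Giacomo (2011). Those problems scale with a single integer parameter, whereas ours contain arbitrary relations between objects. Srivastava, Immerman and Zilberstein (2011) compute conditions under which a generalised plan applies, and Cui, Kuang and Liu (2023) verify the soundness of abstractions. Stein et al. (2026) use a language model to produce generalised plans with Lean proofs of completeness, succeeding on 12 of 13 domains. Their method permits dead ends, but has no guarantee of finding a proof. To our knowledge, Theorem 6 is the first cutoff for generalised plans that covers all dead-end-free STRIPS domains with hereditary state constraints.

Macros that achieve one goal while restoring earlier ones go back to Korf (1985). H. Chen and Giménez (2007) show that planning is tractable when goals can always be improved locally. Their width conditions are assumptions on reachable states, and Corollary 7 makes a condition of this kind checkable for a whole domain.

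Our induction on protected atoms is modelled on Schreier's lemma, as used for stabiliser chains of permutation groups (Sims 1970; Furst, Hopcroft and Luks 1980). Here actions have preconditions, need not be invertible, and range over infinitely many problems. Testing pairs of macros and adding the missing rules is also the pattern of Knuth–Bendix completion (Knuth and Bendix 1970). Cutoffs are a standard tool in parameterised verification (Emerson and Kahlon 2000), and Lin (2004) verifies state invariants on small domains. The update formulas of Example 4 are known from reasoning about linked lists (Itzhaky et al. 2013).

Our results have three main limitations. First, the test covers all conjunctive goals, including those that a benchmark never poses. Irreversibly consumed atoms, such as the samples in Rovers, therefore count as dead ends. Second, exhaustive testing is expensive even at size $2w$, and we have not implemented it. Third, we do not prove optimality. If rules have at most $C$ actions and actions add at most $e$ atoms, the returned plans are within a factor $eC$ of optimal, because every plan needs at least $|g\setminus s|/e$ actions.

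Within these limits, generalisation to all sizes is a finite property of a goal-regression program, and a learner can establish it without being given any examples. It remains open which restricted forms of irreversibility admit a cutoff, and whether the annotations of Theorem 10 can be learned.

## Appendix A: Proofs of Theorems

### A.1 Cutoff Proofs

**Proof of Proposition 5.** Necessity is immediate. For sufficiency, let $a$ be applicable in a legal state $s$, and let $Y$ be a hull of $\mathrm{obj}(a)$ in $s$. The state $s|_Y$ is safe, and the problem $(s|_Y,s|_Y)$ is solvable. Hence $(\mathrm{succ}(s|_Y,a),s|_Y)$ has a plan $\rho$, which is inside $Y$. By (L), $s\subseteq\mathrm{succ}(s,a\rho)$. By (M), if $\sigma$ is a plan for $(s,g)$, then $\rho\sigma$ is a plan for $(\mathrm{succ}(s,a),g)$. ∎

**Lemma 14 (Transfer).** *Let $p\in g\setminus s$ be over $Y$, and put $g'=(g\cap s)\cup\{p\}$. A grounding that fires in $(s|_Y,g'|_Y)$ also fires in $(s,g)$.*

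*Proof.* Its state condition holds in $s$, and its goal condition is contained in $\{p\}$. By (L), its actions are applicable in $s$. Since $(s|_Y,g'|_Y)$ is a unit problem, they end with all of $g'|_Y$ true. They do not change the other atoms of $g\cap s$. So they gain $p$ and lose no goal atom. ∎

Fix $w\ge N$. Call a state *small* if it is legal and has size at most $h(2w)$, and call a sequence *local* if it is $w$-local. Successors of small states are small. Lemmas 15–19 assume the following.

- **(H1)** Every small state is safe.
- **(H2)** Every solvable unit problem with a small state has a local plan.

For a set $Q$ of atoms, a *$Q$-walk* is a sequence of states $s_0,\dots,s_m$, with $m\ge0$, such that every $s_i$ contains $Q$ and $s_{i+1}=\mathrm{succ}(s_i,\mu_i)$ for a local sequence $\mu_i$. Atoms of $Q$ may be false in the middle of a step $\mu_i$. We write $s\leadsto_Q g$ if some $Q$-walk leads from $s$ to a state containing $g$.

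By (M), the steps of a walk from a state $t$ can be replayed from any state containing $t$. Hence

$$s\leadsto_Q t\quad\text{and}\quad t\leadsto_Q g\qquad\text{imply}\qquad s\leadsto_Q g. \tag{1}$$

**Lemma 15.** *If $x$ is small, $(x,g)$ is solvable and $Q\subseteq x\cap g$, then $x\leadsto_Q g$.*

*Proof.* We use induction on $|g\setminus x|$. If it is zero, take the walk with no steps. Otherwise choose $p\in g\setminus x$. The unit problem $(x,(g\cap x)\cup\{p\})$ is solvable, so it has a local plan by (H2). This plan leads to a small state $x'\supseteq Q$ with fewer missing atoms of $g$. The problem $(x',g)$ is solvable by (H1), applied to each action of the plan. The induction hypothesis completes the walk. ∎

**Lemma 16 (Shrinking).** *Suppose that $s|_Y$ is small, $|g\setminus s|\le1$, and $(s,g)$ has a plan inside $Y$. Then $(s,g)$ has a local plan inside $Y$.*

*Proof.* If $g\subseteq s$, take the empty plan. Otherwise, (L) shows that the missing atom is over $Y$ and that $(s|_Y,g|_Y)$ is a solvable unit problem. It has a local plan by (H2). By (L), this is also a plan for $(s,g)$. ∎

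**Lemma 17 (Joining).** *Suppose that $s|_Y$ is small, and that $\sigma$ and $\tau$ are inside $Y$ and applicable in $s$. Let $x=\mathrm{succ}(s,\sigma)$, $y=\mathrm{succ}(s,\tau)$ and $Q\subseteq x\cap y$. Then $x\leadsto_Q y$ by a walk whose steps are inside $Y$.*

*Proof.* By (L), $\tau$ is a plan for $(s|_Y,y|_Y)$, and $x|_Y=\mathrm{succ}(s|_Y,\sigma)$. Thus $x|_Y$ is small, and $(x|_Y,y|_Y)$ is solvable by (H1). Lemma 15 gives a $Q|_Y$-walk from $x|_Y$ to a state containing $y|_Y$.

Execute its steps from $x$. They do not change atoms that are not over $Y$, and on those atoms $x$ and $y$ both agree with $s$. So every state of the resulting walk contains $Q$, and the last one contains $y$. ∎

**Lemma 18 (Protecting One More Atom).** *Let $s$ be legal and let $Q=P\cup\{q\}\subseteq s\cap g$. If $s\leadsto_P g$, then $s\leadsto_Q g$.*

*Proof.* Let $s=s_0,\dots,s_m\supseteq g$ be a $P$-walk with steps $\mu_0,\dots,\mu_{m-1}$. We construct local sequences $\rho_0,\dots,\rho_m$ such that

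- (i) $\rho_i$ is a plan for $(s_i,Q)$, and is empty if $q\in s_i$;
- (ii) $s\leadsto_Q v_i$, where $v_i=\mathrm{succ}(s_i,\rho_i)$.

Let $\rho_0$ be empty. Given $\rho_i$ with $i<m$, let $Y$ be a hull of $\mathrm{obj}(\rho_i)\cup\mathrm{obj}(\mu_i)$ in $s_i$. This union has at most $2w$ elements, so $s_i|_Y$ is small. Hence $s_{i+1}|_Y=\mathrm{succ}(s_i|_Y,\mu_i)$ is also small.

Apply Lemma 17 at $s_i$ with $\sigma=\mu_i$, $\tau=\rho_i$ and no protected atoms. It gives a sequence inside $Y$ that leads from $s_{i+1}$ to a state containing $v_i$, and hence containing $Q$. Since $P\subseteq s_{i+1}$, at most one atom of $Q$ is missing in $s_{i+1}$. By Lemma 16, $(s_{i+1},Q)$ has a local plan $\rho_{i+1}$ inside $Y$. We take it to be empty if $q\in s_{i+1}$. This establishes (i).

Now apply Lemma 17 at $s_i$ with $\sigma=\rho_i$ and $\tau=\mu_i\rho_{i+1}$. Both sequences are inside the same set $Y$, and their end states $v_i$ and $v_{i+1}$ contain $Q$. Thus $v_i\leadsto_Q v_{i+1}$, and (1) establishes (ii).

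Finally, $q\in g\subseteq s_m$, so $\rho_m$ is empty and $v_m=s_m\supseteq g$. By (ii), $s\leadsto_Q g$. ∎

**Lemma 19.** *Every solvable legal unit problem has a local plan.*

*Proof.* Let $(s,g)$ be such a problem and put $P=g\cap s$. Single actions are local because $w\ge N$, so any plan shows that $s\leadsto_\emptyset g$. Applying Lemma 18 once for each atom of $P$ gives a $P$-walk $s=s_0,\dots,s_m\supseteq g$ with steps $\mu_i$. In particular, $|g\setminus s_i|\le1$ for every $i$.

We show by downward induction on $i$ that $(s_i,g)$ has a local plan. For $i=m$, take the empty plan. If $\nu$ is a local plan for $(s_{i+1},g)$, then $\mu_i\nu$ is a $2w$-local plan for $(s_i,g)$. Lemma 16, applied to a hull of $\mathrm{obj}(\mu_i\nu)$ in $s_i$, gives a local plan. The case $i=0$ is the claim. ∎

**Proof of Theorem 6.** Condition 1 clearly implies condition 2. Condition 2 implies condition 3, because a successful run on a unit problem contains a firing.

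Assume condition 3. A firing in a unit problem is a plan for it and mentions at most $w$ non-constant objects, so (H2) holds. (H1) holds because there are no dead ends.

Let $(s,g)$ be legal and solvable, with $p\in g\setminus s$. Put $g'=(g\cap s)\cup\{p\}$. By Lemma 19, $(s,g')$ has a local plan $\sigma$. Let $Y$ be a hull of $\mathrm{obj}(\sigma)$ in $s$. By (L), $p$ is over $Y$, and $(s|_Y,g'|_Y)$ is a solvable legal unit problem of size at most $h(2w)$. Some rule fires in it, and therefore fires in $(s,g)$ by Lemma 14.

So a run cannot stop at a solvable problem before its goal is reached. Every problem along a run from a solvable problem is solvable, because there are no dead ends. Since runs are finite, $\pi$ is complete. ∎

**Proof of Corollary 7.** Take one rule for each sequence of at most $C$ schemata, with distinct variables for all parameters and with empty state and goal conditions. This program has width at most $NC$. It fires in a unit problem exactly when that problem has a plan of length at most $C$. Apply Theorem 6 with $w=NC$. ∎

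### A.2 Synthesis Proof

**Proof of Theorem 8.**

*1 implies 2.* A run has at most $|g\setminus s|$ firings. Let $C$ bound the lengths of the action sequences in the program.

*2 implies 3.* A plan of length at most $C$ is $NC$-local.

*3 implies 4.* Let $(s,g)$ be selected in Line 4. Take a $w^*$-local plan for it and a hull $Y$ of that plan's objects. By (L), $(s|_Y,g|_Y)$ is a solvable legal unit problem, and it is no larger than $(s,g)$. No current rule fires in it, by Lemma 14. Since $(s,g)$ has least size, its size is at most $|Y|\le h(w^*)$.

The rule added in Line 5 has $|\mathrm{obj}(\sigma)|$ variables, because $p$ and the regressed condition are over $\mathrm{obj}(\sigma)$. It fires in $(s,g)$ under the grounding that reverses the lifting, and likewise in every renaming of $(s,g)$. Thus no problem is selected twice, even up to renaming. There are finitely many problems of size at most $h(w^*)$ up to renaming, so the algorithm halts.

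*4 implies 1.* Line 1 does not stop the algorithm, since there are no dead ends. Throughout the loop, $w\ge N$ and $\pi$ has width at most $w$. On return, condition 3 of Theorem 6 holds, so $\pi$ is complete.

Now let $h(m)=m$ and let $w^*$ be least. Every selected problem has size at most $w^*$. Hence the output has width at most $w^*$, and $w\le\max(N,w^*)$ throughout. A complete program of width $w'$ supplies a $w'$-local plan for every solvable legal unit problem, so $w'\ge w^*$. ∎

### A.3 Transitive Closure Proofs

**Proof of Theorem 10.** A quantifier-free formula with arguments in $Y\cup\mathcal C$ has the same value in $s$ and in $s|_Y$. Therefore (L) holds in an annotated domain, with its last clause restricted to basic atoms. It follows that windows are closed under successors as well as restriction and renaming.

Read Appendix A.1 with the following conventions. The given state $s$ is genuine, each set is its own hull, and *small* means a window of size at most $2w$. A state used as a goal, or in an inclusion or intersection, stands for its basic atoms. The hypotheses of the first part give (H1) and (H2). We check each tool used in those proofs.

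- The last clause of (L) is used only for goal atoms and for inclusions between states. These concern basic atoms.
- Property (M) is used only in the proof of Proposition 5 and in the application of (1) in Lemma 18. In both places it is applied to states reachable from $s$, which are genuine.
- (H1), (H2) and the safety hypothesis of Proposition 5 are applied only to restrictions of size at most $2w$ and their successors. These are small windows.
- Lemma 14 transfers a state condition from $s|_Y$ to $s$. This is valid for quantifier-free conditions.

Hence all genuine states are safe, and the proof of Theorem 6 shows that $\pi$ is complete on problems with genuine states.

For the second part, regression by substitution produces a quantifier-free formula over $\mathrm{obj}(\sigma)$ that holds in the training state. The termination argument of Theorem 8 uses only this fact, (L), Lemma 14 and closure under restriction. So the algorithm halts on windows with a program of width at most $w^*$. That program satisfies the hypotheses of the first part. ∎

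**Verification of Example 4.** Each block of a genuine state is on exactly one block or on the table. Inclusion between genuine states with the same objects therefore implies equality, and (M) holds. The actions $\mathit{cut}(x,y)$ and $\mathit{link}(x,y)$ undo each other, so all windows are safe. A window with $m$ blocks is a restriction of a genuine state with at most $3m$ blocks: discard towers that it does not meet, and replace each stretch of omitted blocks by one block. So the class of windows is decidable.

Let $(s|_Y,g)$ be a solvable unit problem, with $s$ genuine. Executing a plan for it from $s$ gives a genuine state $t\supseteq g$. Call an $\mathit{on}$ atom of $s$ *loose* if it is false in $t$. A loose atom is over $Y$ by (L) and is not in $g$, so it can be cut inside $Y$ without losing a goal atom.

If the missing atom is $\mathit{onTable}(x)$ or $\mathit{clear}(x)$, then the $\mathit{on}$ atom that contradicts it is loose. One cut is a plan.

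Suppose that the missing atom is $\mathit{on}(x,y)$. Cut the atoms $\mathit{on}(x,\cdot)$ and $\mathit{on}(\cdot,y)$ if they are present, as both are loose. If $x\preceq y$ still holds, some $\mathit{on}$ atom between $x$ and $y$ is loose, since otherwise $t$ would contain a cycle. Cut that atom. Then apply $\mathit{link}(x,y)$, whose deleted atoms are false in $t$ and hence not in $g$. This plan mentions at most six blocks. ∎

### A.4 Proofs of the Limits

**Proof of Proposition 11.** Take $w$-ary predicates $A$ and $B$, and nullary predicates $\mathit{key}$ and $\mathit{prize}$. One schema requires $A(\vec x)$ and adds $\mathit{key}$. The other requires $B(\vec y)$ and $\mathit{key}$, and adds $\mathit{prize}$. A state is legal if each atom has distinct arguments and no object occurs in both an $A$ atom and a $B$ atom. The program has a one-action rule for each schema, with the precondition as state condition and the added atom as goal condition.

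A legal state of size less than $2w$ cannot contain both an $A$ atom and a $B$ atom. In such a state, every missing atom that is achievable is achievable in one action. Nothing is ever deleted, so the program is complete on these problems.

The state $\{A(\vec x),B(\vec y)\}$ on $2w$ distinct objects is legal, and the goal $\{\mathit{prize}\}$ is achievable from it. No rule fires in this problem. ∎

**Proof of Proposition 12.** A Datalog program is *uniformly bounded* if some fixed number of rounds of rule application reaches the fixpoint from every finite database, with arbitrary initial facts for all predicates. Uniform boundedness is undecidable (Hillebrand et al. 1995).

Turn each Datalog rule into a schema that requires its body and adds its head, and declare every state legal. This class is hereditary and has no dead ends. If $k$ rounds suffice and bodies have at most $b$ atoms, then each derivable atom has a plan of length at most $(b+1)^k$. Such plans can be concatenated, so condition 2 of Theorem 8 holds. Conversely, condition 2 with constant $C$ implies that every derivable atom appears within $C$ rounds. By Theorem 8, a complete program exists exactly when the Datalog program is uniformly bounded. ∎

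**Proof of Theorem 13.** It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling of the plane (Gurevich and Koryakov 1972). Given a tile set, use a static unary predicate for each tile and static binary predicates $\mathit{right}$ and $\mathit{up}$. The schemata are as follows.

| Schema | Precondition | Add | Delete |
|---|---|---|---|
| chooseA | start | modeA | start |
| chooseB($u$) | start, token($u$) | modeB | start, token($u$) |
| doA($x,y,z$) | modeA, right($x,y$), up($x,z$) | done($x$) | token($x$), token($y$), token($z$) |
| doB($x,y,z,u$) | modeB, right($x,y$), up($x,z$), token($u$) | done($x$) | token($u$) |

A state is legal if

- exactly one of start, modeA and modeB holds;
- every object has a token whenever start holds;
- every object carries exactly one tile;
- right and up are partial functions that respect the edge colours of the tiles and commute wherever both composites are defined.

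These conditions are universal and are preserved by the actions.

The program has five rules, all with empty state conditions. At precedence 1, the goal condition modeA triggers chooseA. At precedence 2, the goal condition modeB triggers chooseB($u$). At precedence 3, three rules have goal condition done($x$). Their action sequences are doA($x,y,z$); doB($x,y,z,u$); and chooseB($u'$) followed by doB($x,y,z,u$). The width is 5.

Call a nonempty set of objects *closed* if each member has a right and an up neighbour in the set. We claim that the program is complete if no legal state has a closed set.

Let $(s,g)$ be legal and solvable, with $g\not\subseteq s$. Only done atoms and at most one mode atom can be missing. Put

$$X=\{x:\mathrm{done}(x)\in g\setminus s\},\qquad F=\{u:\mathrm{token}(u)\in s\setminus g\}.$$

Each member of $X$ has both neighbours. Let $X^+$ consist of $X$ and these neighbours. Tokens are never added. We show that some rule fires, and that every firing a run can choose leaves a solvable problem.

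*Case modeA $\in s$.* Given the preceding conditions, solvability means that $g$ contains no token of an object in $X^+$. The doA rule therefore fires, and each firing preserves this property.

*Case modeB $\in s$.* Solvability means that $|F|\ge|X|$. The doB rule fires, and each firing lowers both sides by one.

*Case start $\in s$.* Every plan deletes start for good, so start $\notin g$. There are three possibilities.

- If modeA $\in g$, then every plan begins with chooseA, and so does the run.
- If modeB $\in g$, then $|F|\ge|X|+1$. The run applies chooseB to a token in $F$, which leaves a solvable problem.
- Otherwise $X\ne\emptyset$, and only the two-action rule can fire. It fires, and leaves a solvable problem, provided that $|F|\ge|X|+1$. A plan that uses mode B implies this inequality directly. A plan that uses mode A implies $X^+\subseteq F$, since every object has a token in $s$. As $X$ is not closed, $|X^+|\ge|X|+1$, and the inequality follows again.

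This proves the claim.

A closed set gives a doubly periodic tiling. On that set, right and up are commuting total functions $r$ and $t$. Choose $k,p\ge1$ with $r^{k+p}=r^k$ and $t^{k+p}=t^k$, and fix a member $x$. For $i,j\ge k$, place the tile of $r^it^j(x)$ at position $(i,j)$. This tiles a quadrant with period $p$ in both directions, and so extends to the plane.

Conversely, a doubly periodic tiling gives a finite torus. Take its cells as objects, with start true, all tokens present and no done atom. Let the goal be done($x$) for every $x$. Mode A solves this problem. The program can leave the initial state only by entering mode B, where it is one token short.

The program is thus complete if and only if no doubly periodic tiling exists. Completeness up to a given size is decidable, so a computable cutoff would decide the tiling problem. ∎
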